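# Global Training of Residual Neural Networks in a Time Independent of Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the training of residual neural networks (NNs) with many neurons and many hidden layers, when the weight matrices are bounded in operator norm. Firstly, we observe that at infinite width the input/output maps of these networks form a convex set, whatever the depth. Secondly, we consider the noisy projected gradient flow of all residual blocks, started from a random initialization. We prove that, after an arbitrarily small perturbation of the loss, it reaches the global minimum of the constrained problem up to any prescribed accuracy. The training time depends neither on the width nor on the depth, and the required width does not depend on the depth. Then we deduce that optimal and trained residual networks approach the optimum of the limiting Distributed Parameter neural Network (DiPaNet), however the width and the depth tend to infinity. The results hold for every finite training set, every convex differentiable loss and the usual activation functions, including ReLU. We assume neither that the dynamics converges, nor that the initial loss is small, nor that the data can be fitted.

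**Keywords:** Residual neural networks, Neural ODEs, Distributed parameter systems, Langevin dynamics, Global optimization

## 1. Introduction

Residual neural networks (NNs), introduced by He et al. (2016), are trained today with very large numbers of neurons per layer (the *width*) and of layers (the *depth*). Infinite width leads to continuous neural networks (CNNs) (Le Roux and Bengio, 2007), and infinite depth leads to neural ODEs (Chen et al., 2018). Prieur et al. (2025) merged the two limits into the Distributed Parameter neural Network (DiPaNet). Their results compare networks with given weights. They left open whether minimizers of the training problem converge in the joint limit, which Thorpe and van Gennip (2023) had proved for the depth alone. A more basic question lies behind this one: can a gradient method find these minimizers, and does this become harder as the network grows?

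For one hidden layer the answer is known. The loss is convex in the distribution of the neurons, and noisy gradient descent approaches the regularized optimum in a time independent of the width (Mei et al., 2018; Hu et al., 2021; Chizat, 2022; Nitanda et al., 2022).

For a fixed number of hidden layers, Nguyen and Pham (2023) proved global optimality under the assumption that the dynamics converges. Fang et al. (2022) found a convex reformulation for particular regularizers. Under operator norm bounds, Zhang et al. (2026) proved that the interpolating ReLU networks with one wide hidden layer form a connected set.

Another line of work deals with infinitely deep residual NNs. Their training dynamics is well described on bounded time intervals (Chizat, 2025; Chaintron et al., 2026). Long-time guarantees assume convergence of the flow (Lu et al., 2020; Ding et al., 2022), a small initial loss (Barboni et al., 2024), a start near a minimizer (Daudin and Delarue, 2025), a strong regularization (Jabir et al., 2019), or linear blocks (Zhang and Peyré, 2026). We know of no result in which a gradient method reaches the norm-constrained optimum of a nonlinear residual NN uniformly in its size.

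In this paper we prove such a result. We consider residual blocks with two weight matrices, each bounded in operator norm. Bounds of this type are imposed by spectral normalization (Miyato et al., 2018) and, implicitly, by the Muon optimizer with weight decay (Chen et al., 2025). Given an accuracy $\varepsilon$, we choose a noise level and a small perturbation of the loss. The noisy projected gradient flow then comes within $\varepsilon$ of the best network of any width, after a time that is the same for all depths and all large widths. In particular, it solves the training problem of the limiting DiPaNet.

The proof has three ingredients.

1. The operator norm bounds are linear matrix inequalities between Gram matrices of activations.
2. At a nearly stationary state, the noise produces Lagrange multipliers for these inequalities, and it makes the neurons of each layer nearly optimal for the Lagrangian.
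3. Noise cannot play this role for the residual state, where it averages out over the layers. We exclude saddle points there by a resonance argument, using a few channels with different gains.

Several of our tools have antecedents. Gram matrices were used to reformulate deep training by Aslan et al. (2014) and Jacot et al. (2022). Integrating the weights out of a Gibbs measure is common for Bayesian networks (Seroussi et al., 2023). Fisher information was used as a measure of stationarity by Balasubramanian et al. (2022). The resonance argument is inspired by Jacobi's conjugate point condition and by the secular equation of trust-region methods (Moré and Sorensen, 1983).

Compared with the neural tangent kernel approach (Jacot et al., 2018), the network is never linearized. Moreover, the constrained optimum does not fit the data in general, so the usual arguments that drive the loss to zero do not apply.

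The paper is organized as follows. Section 2 introduces the networks and their training problem. Section 3 contains the main theorem, and Section 4 passes to the DiPaNet. Section 5 concludes, and the proofs are collected in the appendix.

## 2. Continuous Width Neural Networks

We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product. The symbol $\preceq$ is the order on symmetric matrices, and $[A;A']$ stacks $A$ on top of $A'$.

### 2.1 DeepResNet and DeepResCNN

Fix a bound $B>0$, a lifting matrix $L\in\mathbb R^{d\times p}$ and a projection matrix $P\in\mathbb R^{q\times d}$. For a width $n\ge d$, both matrices are padded with zeros. For a depth $\ell\geq1$, put $h=1/\ell$. A Deep Residual neural Network (DeepResNet) maps $x\in\mathbb R^p$ to $y\in\mathbb R^q$ by

$$
Z_0=Lx,\qquad Z_{k+1}=Z_k+h\,V_k\,\sigma_n(W_kZ_k)\quad(0\le k<\ell),\qquad y=PZ_\ell. \tag{1}
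$$

Here $W_k,V_k\in\mathbb R^{n\times n}$ satisfy $\|W_k\|,\|V_k\|\le B$, and $\sigma_n(u)=\sigma(\sqrt n\,u)/\sqrt n$ acts entrywise. Thus $\sqrt n Z_k$ obeys the usual recursion with activation $\sigma$. This is the feature learning scaling studied by Chizat (2025).

**Assumption 1.** The function $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and continuously differentiable away from $0$, and $\sigma'$ has limits at $+\infty$ and $-\infty$.

This assumption is in force throughout. It covers ReLU, leaky ReLU, GELU, SiLU, softplus, tanh and the logistic function.

To let the width be infinite, let $\mathcal H=L^2([0,1))$ and fix an isometry $\iota:\mathbb R^d\to\mathcal H$. A Deep Residual Continuous Neural Network (DeepResCNN) is given by

$$
\mathbf Z_0=\iota Lx,\qquad \mathbf Z_{k+1}=\mathbf Z_k+h\,\mathbf V_k\,\sigma(\mathbf W_k\mathbf Z_k),\qquad y=P\iota^*\mathbf Z_\ell, \tag{2}
$$

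where $\mathbf W_k,\mathbf V_k$ are operators on $\mathcal H$ of norm at most $B$, and $\sigma$ acts pointwise.

The set of maps (2) does not depend on $\iota$. Indeed, for a unitary $U$, the triples $(\iota,\mathbf W_k,\mathbf V_k)$ and $(U\iota,\mathbf W_kU^*,U\mathbf V_k)$ give the same map. Every DeepResNet is a DeepResCNN, because the isometric identification of $\mathbb R^n$ with step functions on $n$ equal intervals turns $\sigma_n$ into $\sigma$.

**Remark 1.** The blocks of Prieur et al. (2025) have $\mathbf V_k=I$, which is an admissible choice when $B\ge1$. We train both matrices of each block, as is usual in practice.

### 2.2 The training problem

Let the columns of $X\in\mathbb R^{p\times N}$ be the training inputs, and let the columns of $Y\in\mathbb R^{q\times N}$ be the corresponding outputs. The loss is $J(Y)$, where $J:\mathbb R^{q\times N}\to\mathbb R$ is convex and continuously differentiable. Denote by $J^\star_{n,\ell}$ its minimum over the networks (1), and by $J^\star_\ell$ its infimum over the networks (2). Then $J^\star_\ell\le J^\star_{n,\ell}$ for all $n$. From now on, $C_0$ denotes constants that depend only on $\sigma,B,L,P,X$ and $J$.

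**Theorem 1.** For every $\ell\ge1$, the input/output maps of the DeepResCNNs (2) form a convex set.

The proof, given in Section A.2, runs two networks side by side, which does not increase operator norms. This construction is familiar for Lipschitz networks, see e.g. Murari et al. (2026). On the training set the convexity has a concrete form. If $F$ and $H$ have $N$ columns, then

$$
H=WF\ \text{ for some } W \text{ with }\|W\|\le B\quad\Longleftrightarrow\quad H^\top H\preceq B^2F^\top F. \tag{3}
$$

Both Gram matrices are sums over neurons, so the constraint is linear in the distribution of the neurons. The loss nevertheless remains a nonconvex function of the weights.

## 3. Training of Deep Residual Neural Networks

### 3.1 The noisy projected gradient flow

Let $\delta\in(0,1]$, let $r$ be a positive integer, and let $n\ge d+rN$. During training, each matrix has $N$ additional columns. It thus lies in

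$$\mathcal B=\{W\in\mathbb R^{n\times(n+N)}:\|W\|\le B\}.$$

For $\theta=(W_k,V_k)_{0\le k<\ell}\in\Theta=\mathcal B^{2\ell}$, the training set is propagated by

$$
\begin{aligned}
F_k&=[Z_k;\ \delta I_N], & H_k&=W_kF_k,\\
F_k'&=[\sigma_n(H_k);\ \delta I_N], & G_k&=V_kF_k', & Z_{k+1}&=Z_k+h\,\Pi G_k.
\end{aligned}\tag{4}
$$

The initial state and the fixed diagonal gain are

$$
Z_0=\Big[LX;\ \tfrac{\delta}{\sqrt r}I_N;\ \dots;\ \tfrac{\delta}{\sqrt r}I_N;\ 0\Big],\qquad
\Pi=\operatorname{diag}\Big(I_d,\ \tfrac1rI_N,\ \tfrac2rI_N,\ \dots,\ \tfrac rrI_N,\ I_{n-d-rN}\Big),
$$

where $LX$ has $d$ rows. We call the next $rN$ rows *auxiliary*. The training loss is $\mathcal J(\theta)=J(PZ_\ell)$.

Each $\theta$ defines an ordinary DeepResNet (1): delete the last $N$ columns of each matrix, and replace $V_k$ by $\Pi V_k$. Let $Y(\theta)$ be the output of this network on $X$. We show in Lemma 1 that

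$$|\mathcal J(\theta)-J(Y(\theta))|\le C_0\delta\qquad\text{for all }\theta\in\Theta. \tag{5}$$

Hence (4) is a uniformly small perturbation, and it is discarded after training.

Let $\nu$ be the uniform probability on $\Theta$, and let $\beta\ge2$. The weights evolve in the training time $s$ according to

$$
\mathrm d\theta_s=-\ell\,\nabla\mathcal J(\theta_s)\,\mathrm ds+\sqrt{\frac{2}{\beta n}}\ \mathrm d\mathsf b_s,\qquad \theta_0\sim\nu, \tag{6}
$$

with normal reflection on the boundary of $\Theta$. Here $\mathsf b$ is a standard Brownian motion. To cover nonsmooth activations, we define (6) as the diffusion associated with the Dirichlet form $(\beta n)^{-1}\int|\nabla f|^2\,\mathrm d\pi$ on the Sobolev space $\mathsf H^1(\Theta)$, where

$$\pi\propto e^{-\beta n\ell\mathcal J}\nu.$$

If $\sigma$ and $J$ are smooth, (6) is the small step limit of the following iteration (Słomiński, 2001): take a gradient step, add Gaussian noise, and clip the singular values at $B$.

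The time scale of (6) does not depend on the size of the network. The drift of each matrix has Frobenius norm at most $C_0$, and the noise it receives in unit time has operator norm of order $\beta^{-1/2}$.

### 3.2 Global convergence

We can now state the main result.

**Theorem 2.** For every $\varepsilon>0$ there exist $\delta,\beta,r$, a width $\bar n$ and a time $\bar s$ such that

$$
\forall \ell\ge1,\quad \forall n\ge\bar n,\quad \forall s\ge\bar s,\qquad \mathbb E\,J(Y(\theta_s))\le J^\star_\ell+\varepsilon. \tag{7}
$$

More specifically, for each $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. For every $\beta\ge2$ and every sufficiently large $r$, there exist $\bar n$ and $\bar s$ such that (7) holds with

$$\varepsilon=C_0\,\delta+C_\delta\,\frac{\log\beta}{\beta}.$$

Intuitively, one choice of hyperparameters and one training time serve all depths and all large widths. The trained network is nearly as good as any network of the same depth that satisfies the same bound $B$, including infinitely wide ones. Since $J(Y(\theta_s))\ge J_\ell^\star$ always holds, Markov's inequality turns (7) into a bound with high probability. The proof is given in Section A.3.

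**Remark 2.** The two parts of the perturbation have different roles.

- The additional columns act as a small bias for each sample. They keep the Gram matrices $F_k^\top F_k$ and $F_k'^\top F_k'$ invertible, which controls the nonconvex part of the entropy.
- The gain $\Pi$ is a fixed version of the channelwise scaling of Touvron et al. (2021). At a saddle point, one group of auxiliary rows would resonate with the unstable direction, and its initial value would be amplified beyond what the bound $B$ allows.

## 4. The DiPaNet Representation

### 4.1 DeepResCNN and DiPaNet

With two operators in each block, the DiPaNet reads

$$
\mathbf Z(0)=\iota Lx,\qquad \partial_t\mathbf Z(t)=\mathbf V(t)\,\sigma\big(\mathbf W(t)\mathbf Z(t)\big)\quad(0\le t\le1),\qquad y=P\iota^*\mathbf Z(1). \tag{8}
$$

The operators $\mathbf W(t),\mathbf V(t)$ on $\mathcal H$ have norm at most $B$ and are strongly measurable in $t$. No continuity in $t$ is required. Let $J^\star$ be the infimum of the loss over the networks (8).

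**Theorem 3.** The input/output maps of the DiPaNets (8) form a convex set. Moreover, let $\ell\ge1$.

- Every DiPaNet has a *discretization*, which is a DeepResCNN of depth $\ell$.
- Every DeepResCNN of depth $\ell$ has a *homogenization*, which is the DiPaNet with $\mathbf W(t)=\mathbf W_{\lfloor\ell t\rfloor}$ and $\mathbf V(t)=\mathbf V_{\lfloor\ell t\rfloor}$.

In both cases the two outputs differ by at most $C_0(1+|x|)/\ell$ for all $x\in\mathbb R^p$. In particular, $|J^\star_\ell-J^\star|\le C_0/\ell$.

The proof is given in Section A.4.

### 4.2 DeepResNet and DiPaNet

Combining Theorems 2 and 3 gives the following result, also proved in Section A.4.

**Corollary 1.** Let $n$ and $\ell$ tend to infinity, with no relation between them.

- The optimal values $J^\star_{n,\ell}$ converge to $J^\star$. The homogenizations of optimal DeepResNets form a minimizing sequence of DiPaNets.
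- With the parameters of Theorem 2, $\mathbb E\,J(Y(\theta_s))\le J^\star+\varepsilon+C_0/\ell$ for all $n\ge\bar n$ and $s\ge\bar s$.
- If $J$ is strongly convex, the outputs of all minimizing sequences of DiPaNets converge to the same matrix $Y^\star$. So do the outputs of optimal DeepResNets. Moreover, $\mathbb E|Y(\theta_s)-Y^\star|^2\le C_0(\varepsilon+1/\ell)$ for all $n\ge\bar n$ and $s\ge\bar s$.

For the networks (1), this answers the question of Prieur et al. (2025) at the level of values, minimizing sequences and outputs. The weights themselves need not converge, since the neurons of each layer can be permuted freely. Figure 1 summarizes the results.

$$
\boxed{\ \text{trained DeepResNet}\ \xrightarrow[\ \text{Theorem 2}\ ]{\varepsilon}\ \text{DeepResCNN optimum}\ \xrightarrow[\ \text{Theorem 3}\ ]{C_0/\ell}\ \text{DiPaNet optimum}\ }
$$

*Fig. 1. Gaps between the losses. The first one is uniform in $\ell\ge1$, $n\ge\bar n$ and $s\ge\bar s$.*

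## 5. Conclusion

Under operator norm bounds, the training of residual NNs becomes a convex problem at infinite width, and a local stochastic dynamics is able to exploit this convexity. The time needed to approach the global optimum does not grow with the width or the depth, so the guarantee extends to the optimum of the DiPaNet.

Several questions remain open. One step of the proof uses compactness, so $\bar n$ and $\bar s$ are not explicit, and we expect them to grow at least exponentially with $N$ in the worst case. The theorem concerns continuous training time and does not give a step size that is uniform in $n$ and $\ell$. Finally, we do not know whether the perturbation (4) can be removed, or whether the result holds when $V_k$ is frozen to the identity.

## Appendix A. Technical proofs

Below, $C$ and $c$ are positive constants that may depend on $\delta$ and on the quantities that determine $C_0$. The constants $C_\beta$ and $c_\beta$ may also depend on $\beta$. None of them depends on $n$, $\ell$ or $r$. We assume $n\ge\max(4,d+rN)$.

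### A.1 Proof of intermediate technical results

**Lemma 1.** On $\Theta$, the matrices $Z_k,F_k,F_k',H_k,G_k$ have Frobenius norm at most $C_0$. The function $\mathcal J$ is $(C_0/\ell)$-Lipschitz in each of the $2\ell$ weight matrices, and (5) holds.

*Proof.* The map $\sigma_n$ has the same Lipschitz constant as $\sigma$. Moreover, $|\sigma_n(0)|=\sqrt N|\sigma(0)|$ and $|Z_0|^2=|LX|^2+N\delta^2$. Hence each step of (4) adds to $Z_k$ a term $h\,b_k(Z_k)$, where $b_k$ is $C_0$-Lipschitz and $|b_k(0)|\le C_0$. The bounds follow from the discrete Gronwall inequality.

Changing one weight matrix by $\Delta$ changes one $b_k$ by at most $C_0|\Delta|$ along trajectories. Passing from (4) to (1) changes $Z_0$ and every $b_k$ by at most $C_0\delta$. Gronwall's inequality and the local Lipschitz continuity of $J$ give the last two claims. $\square$

Given a weight matrix $W\in\mathcal B$ with input $F$ and output $H=WF$, we write

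$$
K=F^\top F,\qquad S=H^\top H,\qquad D=B^2K-S,\qquad \eta=\lambda_{\min}(D),
$$

$$
e(K,S)=\log\det K-\tfrac12\log\det(B^2K-S).
$$

The next lemma allows us to integrate by parts in the outputs of the matrices.

**Lemma 2.** Let $W_1,\dots,W_m$ be independent and uniform on $\mathcal B$, and let $H_j=W_jF_j$. Assume that $F_j\in\mathbb R^{(n+N)\times N}$ is a Lipschitz function of $H_1,\dots,H_{j-1}$, and that $K_j\succeq\delta^2I$ and $|F_j|\le C_0$ for all values of the weights. Then $(H_1,\dots,H_m)$ has a density

$$\varpi\propto\exp\Big(-n\sum_je(K_j,S_j)\Big)\quad\text{on}\quad\mathcal A=\{D_j\succ0\text{ for all }j\}.$$

Moreover, let $\Xi=(\Xi_1,\dots,\Xi_m)$ be a Lipschitz vector field in the variables $H_j$, and let $g\in\mathsf H^1(\mathcal B^m)$. Then

$$
\Big|\mathbb E\Big[g\,\frac{\operatorname{div}(\varpi\Xi)}{\varpi}\Big]\Big|\le C\sum_j\mathbb E\Big[\eta_j^{-1/2}\big(|\Xi_j|+|\partial_\Xi F_j|\big)\,|\nabla_{W_j}g|\Big], \tag{A.1}
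$$

where $\partial_\Xi$ is the derivative along $\Xi$, and $C$ does not depend on $m$.

*Proof.* Consider first one matrix with a fixed input $F$. Put $E=FK^{-1/2}$ and complete it to an orthogonal matrix $[E,E_\perp]$. Almost every $W\in\mathcal B$ can be written uniquely as

$$
W=B\big(ME^\top+A\,\Omega\,E_\perp^\top\big),\qquad A=(I-MM^\top)^{1/2}, \tag{A.2}
$$

with $M\in\mathbb R^{n\times N}$, $\Omega\in\mathbb R^{n\times n}$, $\|M\|<1$ and $\|\Omega\|\le1$. The Jacobian of $(M,\Omega)\mapsto W$ is proportional to $(\det A)^n=\det(I-M^\top M)^{n/2}$. Thus $\Omega$ is uniform on the unit ball and independent of $M$. We have

$$H=BMK^{1/2},\qquad I-M^\top M=B^{-2}K^{-1/2}DK^{-1/2}.$$

So the density of $H$ is $(\det K)^{-n}(\det D)^{n/2}$, times a constant that does not depend on $F$. Applying this to $W_1,\dots,W_m$ in turn gives $\varpi$. It also shows that, given all the $H_j$, the matrices $\Omega_j$ are independent and uniform.

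Let $g$ be of class $C^1$, and let $\bar g=\mathbb E[g\mid H_1,\dots,H_m]$. By (A.2), $\bar g$ is a $C^1$ function of $(F_j,H_j)_j$, and it does not depend on the choice of the completions $E_\perp$. To differentiate it along a smooth path $(F,H)$, keep $\Omega$ fixed and take $\dot E_\perp=-E\dot E^\top E_\perp$, which keeps $[E,E_\perp]$ orthogonal. The bounds on $K$ give

$$|\dot M|+|\dot E|+|\dot E_\perp|\le C(|\dot F|+|\dot H|).$$

Furthermore, $A\succeq c\,\eta^{1/2}I$ and $A\dot A+\dot AA=-\dot MM^\top-M\dot M^\top$. Hence $|\dot A|\le C\eta^{-1/2}|\dot M|$. Since $\eta\le C$, we get $|\dot W|\le C\eta^{-1/2}(|\dot F|+|\dot H|)$. Therefore, almost everywhere on $\mathcal A$,

$$
|\partial_\Xi\bar g|\le C\sum_j\eta_j^{-1/2}\big(|\Xi_j|+|\partial_\Xi F_j|\big)\,\mathbb E\big[|\nabla_{W_j}g|\,\big|\,H_1,\dots,H_m\big].
$$

The set $\mathcal A$ is open and bounded, and $\varpi\,\eta_j^{-2}$ is bounded because $n\ge4$. Thus $\bar g\,\varpi\,\Xi$, extended by zero, is Lipschitz with compact support. Its divergence has zero integral, which gives (A.1). Finally, $\eta_j^{-1}$ is square integrable, so both sides of (A.1) are continuous in $g\in\mathsf H^1$. The general case follows by density. $\square$

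We apply Lemma 2 to $W_0,V_0,W_1,V_1,\dots$, and we call their outputs $(H_k,G_k)_k$ the *activations*. We use $K_k,S_k,D_k$ for the quantities attached to $W_k$, and $K_k',S_k',D_k'$ for those attached to $V_k$. Let $u_1,\dots,u_n\in\mathbb R^N$ be the rows of $\sqrt nH_k$, and let $\hat\mu_k$ be their empirical measure. Then

$$
K_k=Z_k^\top Z_k+\delta^2I,\quad S_k=\int uu^\top\mathrm d\hat\mu_k,\quad K_k'=\int\sigma(u)\sigma(u)^\top\mathrm d\hat\mu_k+\delta^2I,\quad S_k'=G_k^\top G_k, \tag{A.3}
$$

where $Z_k=Z_0+h\Pi\sum_{j<k}G_j$. In this appendix we write $Y=PZ_\ell$ for the output of (4). Under $\pi$, the density of the activations is proportional to $e^{-n\mathcal E}$, where

$$\mathcal E=\beta\ell J(Y)+\sum_k\big(e(K_k,S_k)+e(K_k',S_k')\big).$$

For a threshold $\eta_0\in(0,1]$, fixed in Lemma 3, define the multipliers of a weight matrix by

$$
\Lambda=\tfrac12\max(D,\eta_0)^{-1},\qquad \Gamma=B^2\Lambda-K^{-1}, \tag{A.4}
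$$

where the maximum acts on the eigenvalues. They are bounded Lipschitz functions of $(K,S)$, and $\Lambda\succeq cI$. If $\eta\ge\eta_0$, then $\Lambda=\partial_Se$ and $\Gamma=-\partial_Ke$. We write $\Lambda_k,\Gamma_k$ for the multipliers of $W_k$ and $\Lambda_k',\Gamma_k'$ for those of $V_k$, and we set

$$
\begin{aligned}
\Phi_k(u)&=u^\top\Lambda_ku-\sigma(u)^\top\Gamma_k'\,\sigma(u),\\
R_k&=\beta P^\top\nabla J(Y)+2G_k\Lambda_k'-2h\,\Pi\sum_{k<j<\ell}Z_j\Gamma_j.
\end{aligned}\tag{A.5}
$$

Without the truncation in (A.4), $R_k$ would equal $\nabla_{G_k}\mathcal E$, and $\nabla\Phi_k(u_i)/\sqrt n$ would be the $i$-th row of $\nabla_{H_k}\mathcal E$.

Call a probability $\rho=f\pi$ on $\Theta$ *admissible* if $f\in\mathsf H^1(\Theta)$ is bounded above and away from zero. Let $j$ index the $2\ell$ weight matrices, and put

$$
I_j=\mathbb E_\rho|\nabla_j\log f|^2,\qquad I(\rho)=\sum_jI_j,\qquad \kappa=\frac{I(\rho)}{n^2\ell}+\frac1n.
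$$

In the rest of this section, expectations are taken under an admissible $\rho$.

**Lemma 3.** One can choose $\eta_0=c\beta^{-2}$ so that the following holds. If $\kappa\le1$, there are numbers $\epsilon_k\ge0$ with $h\sum_k\epsilon_k\le C_\beta\sqrt\kappa$ such that, for every Lipschitz function $\Xi$ of the activations with values in $\mathbb R^{n\times N}$ and rows $\Xi^i$,

$$
\Big|\mathbb E\Big[\langle R_k,\Xi\rangle-\frac1n\operatorname{div}_{G_k}\Xi\Big]\Big|\le\epsilon_k\sup|\Xi|, \tag{A.6}
$$

$$
\Big|\mathbb E\Big[\frac1{\sqrt n}\sum_i\nabla\Phi_k(u_i)\cdot\Xi^i-\frac1n\operatorname{div}_{H_k}\Xi\Big]\Big|\le\epsilon_k\sup|\Xi|. \tag{A.7}
$$

*Proof.* We first show that the truncation is rarely active. Fix the index $j$ of a matrix and freeze all the other weights. The input of matrix $j$ is then fixed. Let $H$ be its output. Let $\omega$ be the continuous function of $\eta_j$ that equals $1$ on $[0,\eta_0]$, vanishes on $[2\eta_0,\infty)$ and is affine in between.

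Apply Lemma 2 with $m=1$, $\Xi=\omega H$ and $g=\mathrm d\rho/\mathrm d\nu$, and integrate over the other weights. We have

$$
\langle\nabla_He,H\rangle=\operatorname{tr}(D^{-1}S)\ge\frac{B^2\delta^2}{\eta_j}-N,\qquad \operatorname{div}\Xi\le nN\omega+\frac C{\eta_0}.
$$

Also $|\nabla_j\log g|\le|\nabla_j\log f|+C\beta n$, by Lemma 1. Hence

$$
B^2\delta^2\,\mathbb E\frac\omega{\eta_j}\le2N\,\mathbb E\,\omega+\frac C{n\eta_0}+C\,\mathbb E\Big[\frac{\omega}{\sqrt{\eta_j}}\Big(\beta+\frac{|\nabla_j\log f|}n\Big)\Big].
$$

The left side is finite, so Young's inequality gives

$$\mathbb E\frac\omega{\eta_j}\le C\Big(\beta^2\,\mathbb E\,\omega+\frac{I_j}{n^2}+\frac1{n\eta_0}\Big).$$

Since $\omega\le2\eta_0\,\omega/\eta_j$, the first term on the right is absorbed when $\eta_0=c\beta^{-2}$ with $c$ small. With $a_j=I_j/n^2+1/n$, we obtain

$$
\mathbb E\big[\eta_j^{-1}\mathbf 1_{\eta_j<\eta_0}\big]\le C_\beta a_j,\qquad \mathbb E\,\eta_j^{-1}\le C_\beta(1+a_j). \tag{A.8}
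$$

Put $\alpha_j=\sqrt{a_j}+a_j$. The Cauchy–Schwarz inequality gives $h\sum_j\alpha_j\le4\sqrt\kappa$ and

$$\frac1n\,\mathbb E\big[\eta_j^{-1/2}|\nabla_j\log f|\big]\le C_\beta\alpha_j.$$

Now apply Lemma 2 to the whole network, with $g=f$. Take the field equal to $(\mathrm d\pi/\mathrm d\nu)\,\Xi$ in the block $G_k$ or $H_k$, and zero in the other blocks. This is a Lipschitz function of the activations.

Moving $H_k$ affects only the output of $W_k$ and the input of $V_k$. Moving $G_k$ affects only the output of $V_k$ and, with a factor at most $h$, the inputs of $W_{k+1},\dots,W_{\ell-1}$. After division by $n$, we therefore get (A.6) and (A.7) for the untruncated multipliers, with

$$\epsilon_k=C_\beta\Big(\alpha_{W_k}+\alpha_{V_k}+h\sum_j\alpha_j\Big).$$

The truncation changes the multipliers of matrix $j$ by at most $C\eta_j^{-1}\mathbf 1_{\eta_j<\eta_0}$. By (A.5), (A.8) and Lemma 1, this adds an error of the same form. $\square$

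In the next two lemmas, $\delta,\beta,r$ are fixed, and we consider a sequence of triples $(n,\ell,\rho)$ along which $\kappa\to0$. Then $n\to\infty$, while $\ell$ is arbitrary. The first lemma says that the hidden neurons nearly minimize $\Phi_k$. For a density $\mu$ on $\mathbb R^N$, write $\operatorname{Ent}(\mu)=-\int\mu\log\mu$.

**Lemma 4.** Let $\mathcal M$ be a nonempty set of probability densities on $\mathbb R^N$ with second moment at most $C_1$ and with $\operatorname{Ent}\ge-C_1$. If $\kappa\to0$, then

$$
\limsup\ h\sum_k\mathbb E\Big[\int\Phi_k\,\mathrm d\hat\mu_k-\inf_{\mu^*\in\mathcal M}\int\Phi_k\,\mathrm d\mu^*\Big]\le C_0+C_1.
$$

*Proof.* The summands are uniformly bounded, and the fraction of layers with $\epsilon_k>\kappa^{1/4}$ tends to zero. So it suffices to bound one summand along a sequence of layers with $\epsilon_k\to0$. We drop the index $k$.

Let $\vartheta=(K,S,K',S')$. It determines $\Phi$. By (A.3), the quantities

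$$\mathsf v(\vartheta)=\int\Phi\,\mathrm d\hat\mu=\langle\Lambda,S\rangle-\langle\Gamma',K'-\delta^2I\rangle,\qquad \mathsf m(\vartheta)=\inf_{\mu^*\in\mathcal M}\int\Phi\,\mathrm d\mu^*$$

are continuous functions of $\vartheta$. The second moment of $\hat\mu$ is at most $C_0$. Hence $(\hat\mu,\vartheta)$ lies in a fixed compact metric space, with the weak topology on measures. After extraction, it converges in law to a random pair $(\mu,\vartheta)$.

Let $\chi$ be a Lipschitz function of $\vartheta$ and of finitely many integrals of $C_c^\infty$ functions against $\hat\mu$. By the Stone–Weierstrass theorem, such functions are dense among the continuous functions of $(\hat\mu,\vartheta)$. Apply (A.7) with $\Xi^i=\chi\,\phi(u_i)/\sqrt n$, where

$$\phi=e^{\Phi}\varphi\ \text{ with }\ \varphi\in C_c^\infty(\mathbb R^N;\mathbb R^N),\qquad\text{or}\qquad \phi(u)=u/2.$$

In both cases $|\Xi|$ is bounded uniformly in $n$. The gradients of $\chi,\Lambda,\Gamma'$ with respect to $H$ are also bounded uniformly in $n$, so they contribute $O(1)$ to $\operatorname{div}_H\Xi$. Thus

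$$
\mathbb E\Big[\chi\int\big(\nabla\Phi\cdot\phi-\operatorname{div}\phi\big)\,\mathrm d\hat\mu\Big]\to0. \tag{A.9}
$$

For the first choice of $\phi$, the integrand is $-e^\Phi\operatorname{div}\varphi$, which is continuous with compact support. Pass to the limit and let $\chi$ vary. This gives $\int e^\Phi\operatorname{div}\varphi\,\mathrm d\mu=0$ almost surely, first for a countable dense family of $\varphi$ and then for all $\varphi$. So $e^\Phi\mu$ is a multiple of Lebesgue measure. Since $\mu$ is a probability, we conclude that $\mu\propto e^{-\Phi}$ almost surely.

For the second choice, put

$$\mathcal R(u)=\Phi(u)-\tfrac12u\cdot\nabla\Phi(u)=-\sigma(u)^\top\Gamma'\varrho(u),$$

where $\varrho(x)=\sigma(x)-x\sigma'(x)$ acts entrywise. By Assumption 1, $\varrho$ extends continuously to $0$ and is $o(|x|)$ at infinity. So $\mathcal R$ is continuous and $o(|u|^2)$, uniformly in $\vartheta$. Hence $\int\mathcal R\,\mathrm d\hat\mu$ is a continuous function of $(\hat\mu,\vartheta)$, and (A.9) gives

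$$\mathsf v(\vartheta)=\frac N2+\int\mathcal R\,\mathrm d\mu\qquad\text{almost surely}.$$

The measure $\mu\propto e^{-\Phi}$ has a finite second moment, so an integration by parts gives $\int u\cdot\nabla\Phi\,\mathrm d\mu=N$. It follows that $\mathsf v(\vartheta)=\int\Phi\,\mathrm d\mu$.

Finally, let $\mu^*\in\mathcal M$. Its relative entropy with respect to $\mu$ is nonnegative, which means that

$$\int\Phi\,\mathrm d\mu-\int\Phi\,\mathrm d\mu^*\le\operatorname{Ent}(\mu)-\operatorname{Ent}(\mu^*).$$

The bound on the second moment gives $\operatorname{Ent}(\mu)\le C_0$. So $\mathsf v(\vartheta)-\mathsf m(\vartheta)\le C_0+C_1$ almost surely for every limit point, and the lemma follows. $\square$

The next lemma is the resonance argument. For $v=(v_0,\dots,v_{\ell-1})\in(\mathbb R^N)^\ell$, put $z_k=h\sum_{j<k}v_j$ and define the random quadratic forms

$$\mathsf a(v)=h\sum_kv_k^\top\Lambda_k'v_k,\qquad \mathsf t(v)=h\sum_kz_k^\top\Gamma_kz_k.$$

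**Lemma 5.** There is $C_\beta$ such that the following holds for $r\ge C_\beta$. If $\kappa\to0$, then the probability that $\mathsf t(v)\le\mathsf a(v)$ for all $v$ tends to $1$.

*Proof.* Let $R_k^{\rm aux}$ be $R_k$ with all rows other than the auxiliary ones set to zero. It does not involve $\nabla J$, because $P$ reads only the first $d$ rows. So it is a Lipschitz function of the activations, bounded by $C_\beta$ and $C_\beta$-Lipschitz in $G_k$. It has at most $rN^2$ nonzero entries. Taking $\Xi=R_k^{\rm aux}$ in (A.6), we get

$$
\mathbb E\,h\sum_k|R_k^{\rm aux}|^2\le C_\beta\Big(\sqrt\kappa+\frac rn\Big)\to0. \tag{A.10}
$$

Suppose now that $\mathsf t\le\mathsf a$ fails. Then the maximum of $\mathsf t/\mathsf a$ equals $\gamma^{-2}$ for some $\gamma\in(0,1)$. Let $v$ be a maximizer with $h\sum_k|v_k|^2=1$. We have $|z_k|\le1$ and $\mathsf a(v)\ge c$, so $\gamma\ge c_\beta$. The optimality condition is

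$$
\Lambda_k'v_k=\gamma^2w_k,\qquad w_k=h\sum_{k<j<\ell}\Gamma_jz_j,
$$

and $|w_k|\le C_\beta$. Thus

$$z_0=0,\qquad z_{k+1}=z_k+h\gamma^2(\Lambda_k')^{-1}w_k,\qquad w_{k+1}=w_k-h\,\Gamma_{k+1}z_{k+1}.$$

Gronwall's inequality gives $|v_k|\le C_\beta|w_0|$ for all $k$. By the normalization of $v$, we get $|w_0|\ge c_\beta$.

Let $b=\lceil r\gamma\rceil$ and $\gamma_b=b/r$, so that $0\le\gamma_b-\gamma\le1/r$. A superscript $b$ denotes the $N$ auxiliary rows with gain $\gamma_b$. We have

$$Z_j^b=\frac\delta{\sqrt r}I_N+\gamma_b\,h\sum_{k<j}G_k^b.$$

Using (A.5), exchanging the sums and recalling that $z_0=0$, we find

$$
\begin{aligned}
\frac h2\sum_kR_k^bv_k&=h\sum_kG_k^b\Lambda_k'v_k-\gamma_b\,h\sum_jZ_j^b\Gamma_jz_j\\
&=(\gamma^2-\gamma_b^2)\,h\sum_kG_k^bw_k-\frac{\gamma_b\,\delta}{\sqrt r}\,w_0.
\end{aligned}
$$

In the last line, the first term has norm at most $C_\beta/r$, and the second has norm at least $c_\beta/\sqrt r$. These constants do not depend on $r$. For $r$ large, the Cauchy–Schwarz inequality therefore gives $h\sum_k|R_k^{\rm aux}|^2\ge c_\beta/r$. By (A.10), the probability of this event tends to zero. $\square$

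The last lemma bounds the relative entropy, denoted by $\mathrm{KL}$. We use three classical facts.

- **(a)** Consider a compact connected manifold of dimension at most $m$, with Ricci curvature at least $a>0$. A probability density $g$ with respect to the normalized volume, with $\mathcal I=\int|\nabla g|^2/g$, satisfies $\int g\log g\le\frac m2\log\big(1+\frac{\mathcal I}{am}\big)\le\frac{\mathcal I}{2a}$ (Bakry et al., 2014, Section 6.8).
- **(b)** With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$ (Anderson et al., 2010, Appendix F). By O'Neill's formula for totally geodesic fibers, this is also a lower bound for $SO(m)/SO(m-N)$ (Besse, 1987, Chapter 9).
- **(c)** If $m=m_1+m_2+1$, the upper left $m_1\times m_2$ block of a Haar matrix in $SO(m)$ is uniform on the unit ball of the operator norm (Eaton, 1989, Chapter 7).

**Lemma 6.** Every admissible $\rho$ satisfies $\mathrm{KL}(\rho\,|\,\nu)\le Cn\ell\log\beta+C\,I(\rho)/n$.

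*Proof.* Since $\nu$ is a product measure, $\mathrm{KL}(\rho\,|\,\nu)$ is at most the sum, over the $2\ell$ matrices, of the expected relative entropy of one matrix given all the others. So consider one matrix $W$ with the others frozen. Let $g$ be its conditional density, and let $\mathcal I_f$ be the conditional expectation of $|\nabla_W\log f|^2$. It suffices to prove that

$$\int g\log g\le Cn\log\beta+C\,\mathcal I_f/n.$$

The loss depends on $W$ only through $WF$, where $F$ is fixed. After a rotation, it depends only on the first $N$ columns of $W$. By (c), we can write $W$ as $B$ times a block of $Q\in SO(m)$, with $m=2n+N+1$. Lifting $g$ to $SO(m)$ preserves its entropy and multiplies gradient norms by at most $B$. We split this entropy into that of the first $N$ columns of $Q$ and the conditional entropy of the other columns.

Given the first $N$ columns, $Q$ ranges over a copy of $SO(m-N)$ on which $\mathcal J$ is constant. By (a) and (b), the conditional entropy is at most $C\,\mathcal I_f/n$.

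The first $N$ columns range over $SO(m)/SO(m-N)$, whose dimension is at most $mN$. Their density is an average of $g$ over isometries. By convexity of the Fisher information and by Lemma 1, its Fisher information is at most $C(\mathcal I_f+\beta^2n^2)$. By (a) and (b), its entropy is at most

$$Cn\log\big(1+C\beta^2+C\,\mathcal I_f/n^2\big)\le Cn\log\beta+C\,\mathcal I_f/n.\qquad\square$$

### A.2 Proof of Theorem 1

Let $\lambda_1,\lambda_2>0$ satisfy $\lambda_1+\lambda_2=1$, and split $[0,1)$ into two intervals of these lengths. Let $T_i:\mathcal H\to\mathcal H$ transport a function affinely to the $i$-th interval, multiply it by $\lambda_i^{-1/2}$ and extend it by zero. The $T_i$ are isometries with orthogonal ranges, and

$$\sigma\Big(\sum_i\sqrt{\lambda_i}\,T_iu_i\Big)=\sum_i\sqrt{\lambda_i}\,T_i\,\sigma(u_i)\qquad\text{for all }u_1,u_2\in\mathcal H.$$

Given two networks (2), indexed by $i=1,2$, define

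$$\mathbf W_k=\sum_iT_i\mathbf W_k^iT_i^*,\qquad \mathbf V_k=\sum_iT_i\mathbf V_k^iT_i^*,\qquad \iota'=\sum_i\sqrt{\lambda_i}\,T_i\,\iota.$$

The first two operators have norm at most $B$, and $\iota'$ is an isometry. By induction, the state of this network is $\sum_i\sqrt{\lambda_i}\,T_i\mathbf Z_k^i$. Its output is therefore $\lambda_1y^1+\lambda_2y^2$. As the set of maps (2) does not depend on the isometry, the theorem follows. $\square$

### A.3 Proof of Theorem 2

Fix $\delta$ and $\beta$, and let $r$ be as in Lemma 5. The main task is to show that, along every sequence of triples $(n,\ell,\rho)$ with $\kappa\to0$,

$$
\limsup\big(\mathbb E_\rho\mathcal J-J_\ell^\star\big)\le C/\beta. \tag{A.11}
$$

*Step 1: a competitor.* Choose a DeepResCNN of depth $\ell$ whose output $Y^*$ on $X$ satisfies $J(Y^*)\le J_\ell^\star+\kappa$. It obeys the same bounds as in Lemma 1.

On the training set, its velocities $\mathbf V_k\sigma(\mathbf W_k\mathbf Z_k)$ lie in a finite-dimensional subspace of $\mathcal H$ that contains the range of $\iota$. Write them in an orthonormal basis of this subspace that starts with the image under $\iota$ of the canonical basis. Then insert $rN$ zero rows after the first $d$ rows. This gives deterministic matrices $G_k^*$.

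Pad $G_k^*,G_k,Z_k$ and $R_k$ with zero rows until all have the same size, and extend $\Pi$ by ones and $P$ by zeros. Formula (A.5) remains valid. Put $Z_k^*=Z_0+h\Pi\sum_{j<k}G_j^*$. This is the state of the competitor together with constant auxiliary rows. In particular, $PZ_\ell^*=Y^*$.

Let $\tau$ be uniform on $[0,1)$, and consider the vector of the $N$ values taken by $(\mathbf W_k\mathbf Z_k)(\tau)$ on the training set. Let $\mu_k^*$ be its law, convolved with $\mathcal N(0,\varsigma^2I_N)$, where $0<\varsigma\le1$. Define $K_k^*,S_k^*,K_k'^*,S_k'^*$ from $Z_k^*,G_k^*,\mu_k^*$ by (A.3). Without the convolution, (3) would give

$$
S_k^*\preceq B^2K_k^*,\qquad S_k'^*\preceq B^2K_k'^*, \tag{A.12}
$$

with a margin $B^2\delta^2I$. The convolution changes $S_k^*$ and $K_k'^*$ by at most $C_0\varsigma$. So (A.12) holds for a value of $\varsigma$ that depends on $\delta$ but not on $\beta,r,n,\ell$. The densities $\mu_k^*$ then have second moment at most $C$, and $\operatorname{Ent}(\mu_k^*)\ge\frac N2\log(2\pi e\varsigma^2)\ge-C$.

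*Step 2: duality.* Define

$$
\begin{aligned}
\mathsf T_1&=h\sum_k\big(\langle\Lambda_k,S_k^*-S_k\rangle-\langle\Gamma_k',K_k'^*-K_k'\rangle\big),\\
\mathsf T_2&=\beta\langle\nabla J(Y),Y^*-Y\rangle+h\sum_k\big(\langle\Lambda_k',S_k'^*-S_k'\rangle-\langle\Gamma_k,K_k^*-K_k\rangle\big).
\end{aligned}
$$

Consider any one of the $2\ell$ weight matrices. By (A.12), $D^*=B^2K^*-S^*\succeq0$. Hence (A.4) gives

$$
\langle\Lambda,S^*-S\rangle-\langle\Gamma,K^*-K\rangle=\langle\Lambda,D-D^*\rangle+\langle K^{-1},K^*-K\rangle\le\frac N2+\frac{\operatorname{tr}K^*}{\delta^2}\le C.
$$

Summing these inequalities and using the convexity of $J$, we obtain

$$
\mathsf T_1+\mathsf T_2\le\beta\big(J(Y^*)-J(Y)\big)+C. \tag{A.13}
$$

We now bound both terms from below. By (A.3), $\mathsf T_1=h\sum_k\int\Phi_k\,\mathrm d(\mu_k^*-\hat\mu_k)$. Lemma 4 gives $\liminf\mathbb E\,\mathsf T_1\ge-C$.

The term $\mathsf T_2$ is a quadratic polynomial in $G^*-G$. Let $v^i\in(\mathbb R^N)^\ell$ collect the $i$-th rows of the matrices $G_k^*-G_k$. Expanding and using (A.5), we get

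$$
\mathsf T_2=h\sum_k\langle R_k,G_k^*-G_k\rangle+\sum_i\big(\mathsf a(v^i)-\Pi_{ii}^2\,\mathsf t(v^i)\big).
$$

Apply (A.6) with $\Xi$ equal to the first $n$ rows of $G_k^*-G_k$. Its divergence is $-nN$, so the expectation of the first sum tends to $-N$. The second sum is bounded by $C_\beta$ in absolute value. Since $\mathsf a\ge0$ and $\Pi_{ii}^2\le1$, it is nonnegative whenever $\mathsf t\le\mathsf a$. Lemma 5 therefore gives $\liminf\mathbb E\,\mathsf T_2\ge-N$.

Neither lower bound depends on $\beta$. Together with (A.13), they prove (A.11).

*Step 3: the free energy.* Define

$$\mathcal F(\rho)=\mathbb E_\rho\mathcal J+\frac{\mathrm{KL}(\rho\,|\,\nu)}{\beta n\ell}.$$

By (A.11) and Lemma 6, $\limsup(\mathcal F(\rho)-J_\ell^\star)\le C\log\beta/\beta$ along every sequence with $\kappa\to0$. Put $C_\delta=C+1$. Arguing by contradiction, we find $\kappa_0>0$ such that, for all $n$, all $\ell$ and all admissible $\rho$,

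$$
\kappa\le\kappa_0\quad\Longrightarrow\quad\mathcal F(\rho)\le J_\ell^\star+C_\delta\frac{\log\beta}\beta. \tag{A.14}
$$

*Step 4: the dynamics.* Let $\rho_s=f_s\pi$ be the law of $\theta_s$. The function $f_s$ is the image of $f_0=\mathrm d\nu/\mathrm d\pi$ under the symmetric Markov semigroup of (6). So it stays between the positive bounds of $f_0$, and it belongs to the domain of the generator for $s>0$. In particular, $\rho_s$ is admissible.

Up to an additive constant, $\mathcal F(\rho_s)$ equals $\mathrm{KL}(\rho_s\,|\,\pi)/(\beta n\ell)$. Testing the evolution equation against $\log f_s$ gives

$$\frac{\mathrm d}{\mathrm ds}\mathcal F(\rho_s)=-\frac{I(\rho_s)}{\beta^2n^2\ell}.$$

By Lemma 1, $|\mathcal J|\le C_0$. Hence $\mathcal F(\rho_0)\le C_0$ and $\mathcal F(\rho_s)\ge-C_0$ for all $s$. Set

$$\bar s=\frac{5C_0\beta^2}{\kappa_0},\qquad \bar n=\max\big(4,\ d+rN,\ \lceil2/\kappa_0\rceil\big).$$

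There is then a time $s_1\le\bar s$ at which $I(\rho_{s_1})/(n^2\ell)\le\kappa_0/2$. For $n\ge\bar n$, the implication (A.14) applies to $\rho_{s_1}$. Consequently, for every $s\ge\bar s$,

$$\mathbb E\,\mathcal J(\theta_s)\le\mathcal F(\rho_s)\le\mathcal F(\rho_{s_1})\le J_\ell^\star+C_\delta\frac{\log\beta}\beta.$$

With (5), this proves the second statement of Theorem 2. The first one follows by choosing $\delta$ small and then $\beta$ large. $\square$

### A.4 Proof of Theorem 3 and Corollary 1

The right side of (8) is uniformly Lipschitz in the state. So (8) has a unique solution, whose speed is at most $C_0(1+|x|)$. Convexity follows from the construction of Section A.2, applied at each $t$.

Given a DiPaNet, define operators $\mathbf W_k:\mathcal H\to L^2([0,1)^2)$ and $\mathbf V_k:L^2([0,1)^2)\to\mathcal H$ by

$$
(\mathbf W_kz)(\cdot,\omega)=\mathbf W(kh+h\omega)z,\qquad \mathbf V_ka=\int_0^1\mathbf V(kh+h\omega)\,a(\cdot,\omega)\,\mathrm d\omega.
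$$

Both have norm at most $B$. A measure isomorphism between $[0,1)^2$ and $[0,1)$ identifies the two $L^2$ spaces and commutes with $\sigma$. We thus obtain a DeepResCNN, and it satisfies

$$
\mathbf Z_{k+1}=\mathbf Z_k+\int_{kh}^{(k+1)h}\mathbf V(t)\,\sigma\big(\mathbf W(t)\mathbf Z_k\big)\,\mathrm dt.
$$

The same identity links any DeepResCNN to its homogenization. In both cases the errors $E_k=\|\mathbf Z_k-\mathbf Z(kh)\|_{\mathcal H}$ satisfy

$$E_0=0,\qquad E_{k+1}\le(1+C_0h)E_k+C_0(1+|x|)h^2.$$

Gronwall's inequality completes the proof of Theorem 3.

We turn to Corollary 1. Theorem 2 implies $J_\ell^\star\le J_{n,\ell}^\star\le J_\ell^\star+\varepsilon$ for all $n\ge\bar n$ and all $\ell$. With Theorem 3, this gives the first two items.

For the third item, the closure of the set of DiPaNet outputs on $X$ is convex and compact. Let $Y^\star$ minimize $J$ on this set. By strong convexity, $|Y'-Y^\star|^2\le C_0(J(Y')-J^\star)$ for every DiPaNet output $Y'$. The output of any DeepResNet of depth $\ell$ lies within $C_0/\ell$ of such a $Y'$, and the third item follows from the first two. $\square$

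## Appendix B. Nomenclature

| Acronym/Symbol | Meaning |
|---|---|
| NN, CNN | Neural Network, Continuous Neural Network |
| DeepResNet | Deep Residual NN, see (1) |
| DeepResCNN | Deep Residual CNN, see (2) |
| DiPaNet | Distributed Parameter NN, see (8) |
| $n,\ \ell,\ N$ | Width, depth, number of training inputs |
| $t,\ s$ | Depth variable, training time |
| $B,\ \beta$ | Operator norm bound, inverse temperature |
| $\delta,\ r$ | Size of the perturbation, number of auxiliary gains |
| $J^\star_{n,\ell},\ J^\star_\ell,\ J^\star$ | Optimal losses of (1), (2) and (8) |

## References

- Anderson, G.W., Guionnet, A., and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- Aslan, Ö., Zhang, X., and Schuurmans, D. (2014). Convex deep learning via normalized kernels. *NeurIPS*.
- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
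- Balasubramanian, K., Chewi, S., Erdogdu, M.A., Salim, A., and Zhang, M.S. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*.
- Barboni, R., Peyré, G., and Vialard, F.-X. (2024). Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887.
- Besse, A.L. (1987). *Einstein Manifolds*. Springer.
- Chaintron, L.-P., Chizat, L., and Maass, J. (2026). ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168.
- Chen, L., Li, J., and Liu, Q. (2025). Muon optimizes under spectral norm constraints. Preprint.
- Chen, R.T.Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. (2018). Neural ordinary differential equations. *NeurIPS*.
- Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *Transactions on Machine Learning Research*.
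- Chizat, L. (2025). The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167.
- Daudin, S. and Delarue, F. (2025). Genericity of Polyak–Łojasiewicz inequalities for entropic mean-field neural ODEs. Preprint.
- Ding, Z., Chen, S., Li, Q., and Wright, S.J. (2022). Overparameterization of deep ResNet: zero loss and mean-field analysis. *Journal of Machine Learning Research*, 23.
- Eaton, M.L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.
- Fang, C., Gu, Y., Zhang, W., and Zhang, T. (2022). Convex formulation of overparameterized deep neural networks. *IEEE Transactions on Information Theory*, 68.
- He, K., Zhang, X., Ren, S., and Sun, J. (2016). Deep residual learning for image recognition. *CVPR*.
- Hu, K., Ren, Z., Šiška, D., and Szpruch, Ł. (2021). Mean-field Langevin dynamics and energy landscape of neural networks. *Annales de l'IHP, Probabilités et Statistiques*, 57.
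- Jabir, J.-F., Šiška, D., and Szpruch, Ł. (2019). Mean-field neural ODEs via relaxed optimal control. Preprint.
- Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Jacot, A., Golikov, E., Hongler, C., and Gabriel, F. (2022). Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS*.
- Le Roux, N. and Bengio, Y. (2007). Continuous neural networks. *AISTATS*.
- Lu, Y., Ma, C., Lu, Y., Lu, J., and Ying, L. (2020). A mean field analysis of deep ResNet and beyond. *ICML*.
- Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*, 115.
- Miyato, T., Kataoka, T., Koyama, M., and Yoshida, Y. (2018). Spectral normalization for generative adversarial networks. *ICLR*.
- Moré, J.J. and Sorensen, D.C. (1983). Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4.
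- Murari, D., Furuya, T., and Schönlieb, C.-B. (2026). Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
- Nguyen, P.-M. and Pham, H.T. (2023). A rigorous framework for the mean field limit of multilayer neural networks. *Mathematical Statistics and Learning*, 6.
- Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.
- Prieur, C., Lazar, M., and Robu, B. (2025). A unified representation of neural networks architectures. arXiv preprint.
- Seroussi, I., Naveh, G., and Ringel, Z. (2023). Separation of scales and a thermodynamic description of feature learning in some CNNs. *Nature Communications*, 14.
- Słomiński, L. (2001). Euler's approximations of solutions of SDEs with reflecting boundary. *Stochastic Processes and their Applications*, 94.
- Thorpe, M. and van Gennip, Y. (2023). Deep limits of residual neural networks. *Research in the Mathematical Sciences*, 10.
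- Touvron, H., Cord, M., Sablayrolles, A., Synnaeve, G., and Jégou, H. (2021). Going deeper with image transformers. *ICCV*.
- Zhang, F., Kim, S., Zhang, E., Jiang, Y., and Pilanci, M. (2026). Optimizer-induced mode connectivity: from AdamW to Muon. arXiv:2605.09991.
- Zhang, S.Y. and Peyré, G. (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
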